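# Logit-Based IV Estimation with Many Outcomes and Many Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table of IV estimates for $k$ outcomes is *jointly causal* if all its entries average complier treatment effects with the same non-negative weights. We ask when such a table can be produced if the treatment and the instrument are binary and the researcher knows only that one of many specifications of the controls is correct. It can be produced if and only if no $k+1$ of the specifications together predict the instrument perfectly. Logit-based IV estimators that pool $k+1$ specifications at a time then suffice. For entire outcome distributions, pooling $m$ specifications at a time gives Kolmogorov error at most $4/m$, and this order cannot be improved.

## 1. Introduction

This paper is about estimating the effects of a binary treatment on several outcomes, using a binary instrument and controls. When effects are heterogeneous, 2SLS need not estimate a convex combination of them (Blandhol et al., 2022). Chetverikov, Hahn, Liao, and Sheng (2023), henceforth CHLS, instead instrument the treatment with the residual from a logit regression of the instrument on the controls. Their logit-based IV estimand has non-negative weights, however the instrument is assigned, provided that some mixture of the two instrument arms is linear in the controls. The weights do not involve the outcome, so all rows of a table of estimates describe the same compliers.

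In practice there are many candidate specifications. Including all of them may predict the instrument perfectly, in which case the logit residual is zero. Resolving the uncertainty one outcome at a time may give rows that describe different people. The table could then report gains in both employment and health although no weighted group of compliers gains in both on average. We therefore ask: *how many outcomes can be given a common causal interpretation when the specification is unknown?*

Our main result is that $k$ outcomes can be given one exactly when no $k+1$ specifications together separate the observations with instrument value one from those with value zero. Our estimator computes logit-based IV estimates for all sets of at most $k+1$ specifications and combines them by Helly's theorem. When the condition fails, no method works, even without sampling noise. The family of specifications may be infinite. This covers the extension to a nonlinear first stage with an unknown mixture weight, which CHLS leave for future work.

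We also treat the distributions of both potential outcomes, which amount to a continuum of outcomes. If no $m$ specifications separate, we recover the distributions for a single weighted group of compliers up to $4/m$. We prove a lower bound of the same order.

Finally, we account for sampling error. Our estimator approaches the set of jointly causal vectors at the root-$n$ rate, and it keeps the double robustness of the CHLS estimator. In a Gaussian model, we show that the minimax risk is governed by the least favorable set of $k+1$ specifications. Adding one outcome can therefore change the attainable rate.

Several strands of the literature are related. Poirier and Słoczyński (2024) interpret non-negatively weighted estimands as effects for subpopulations. Li, Morgan, and Zaslavsky (2018) note the exact balance given by logit residuals. Multiply robust estimators (Han and Wang, 2013) balance all candidate models at once. Ghosh and Rothenhäusler (2025) are closest in aim: under overlap, they reweight the population until competing adjustment sets agree. They are uncertain about ignorability, whereas we maintain it and are uncertain about functional form. For one outcome, our aggregation step is the max–min device of Juditsky and Nemirovski (2020), who build on Cai and Low (2004). Intersecting convex hulls by Helly's theorem is also used in distributed computing (Mendes et al., 2015). To our knowledge, the characterization in terms of $k+1$ specifications, its minimax counterpart, and the $1/m$ rate for distributions are new.

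Section 2 presents the estimator and the characterization. Section 3 treats distributions, and Section 4 treats sampling error. Regularity conditions and proofs are in the Appendix.

## 2. Joint Logit-Based IV Estimator

In this section, we define the estimator and show that it has a joint causal interpretation whenever any procedure does.

Let $Z\in\{0,1\}$ be the instrument, $T=T(Z)\in\{0,1\}$ the treatment, $Y=Y(T)\in\mathbb R^k$ the vector of outcomes, and $X$ the controls. Define the share of compliers and their average effect by
$$\omega(x)=\mathbb P(T(1)>T(0)\mid X=x),\qquad \Delta(x)=\mathbb E[Y(1)-Y(0)\mid T(1)>T(0),X=x].$$
We impose the conditions of Imbens and Angrist (1994), conditionally on $X$.

**Assumption 2.1.** *$Z\perp (Y(0),Y(1),T(0),T(1))\mid X$, $T(1)\ge T(0)$, and $\omega(x)>0$ for all $x$.*

Let $\mu_z(x)=\mathbb E[Y(T(z))\mid X=x]$ and $t_z(x)=\mathbb E[T(z)\mid X=x]$. Then $\mu_1-\mu_0=\omega\Delta$ and $t_1-t_0=\omega$.

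A *specification* is a finite-dimensional linear space of functions of $x$ that contains the constants. The researcher has a family $(V_j)_{j\in\mathcal J}$ of specifications. When it is finite, we write $J=|\mathcal J|$.

**Assumption 2.2.** *For some unknown $j^*\in\mathcal J$ and $s\in[0,1]$, the function $g=st_0+(1-s)t_1$ and every component of $f=s\mu_0+(1-s)\mu_1$ belong to $V_{j^*}$.*

With one specification, this is Assumption 2.5 of CHLS. The $V_j$ may be alternative sets of fixed effects or of technical regressors. Another example is
$$V_\psi=\{x\mapsto x^\top\theta+\kappa\,\Phi(x^\top\psi):\ \theta\in\mathbb R^p,\ \kappa\in\mathbb R\},\qquad \psi\in\mathbb R^p, \tag{1}$$
for a link function $\Phi$. This family covers the case left open in Section 3 of CHLS, where $f$ is linear, $g(x)=\Phi(x^\top\psi)$, and $s$ is unknown.

We observe a random sample of size $n$. Until Section 4, we condition on the *design* $(X_i,Z_i)_{i\le n}$. Let $\bar Y_i$ and $\bar T_i$ be the conditional means of $Y_i$ and $T_i$. A vector is *jointly causal* if it belongs to
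$$\mathcal C=\Big\{\sum_{i=1}^n w_i\Delta(X_i):\ w_i\ge0,\ \sum_{i=1}^n w_i=1\Big\}.$$
Equivalently, it obeys every linear inequality that all the $\Delta(X_i)$ obey. For instance, it cannot pass a linear cost-benefit test that the treatment fails at every $X_i$.

A *structure* is a conditional distribution of the potential outcomes and treatments given $X$. A *rule* is any function of the design and of the conditional distribution of $(Y_i,T_i)_{i\le n}$. A rule thus faces no sampling noise.

For a finite non-empty $S\subset\mathcal J$, let $V_S=\sum_{j\in S}V_j$. Put $\sigma_i=2Z_i-1$. We say that $S$ *separates* if some $v\in V_S$ has $\sigma_iv(X_i)>0$ for all $i$. This is complete separation in the sense of Albert and Anderson (1984), and it can be checked by linear programming.

Let $\Lambda(t)=e^t/(1+e^t)$. Let $h_S$ maximize $\prod_i h_i^{Z_i}(1-h_i)^{1-Z_i}$ over the closure of $\{(\Lambda(v(X_i)))_{i\le n}:v\in V_S\}$, and put $r_{S,i}=Z_i-h_{S,i}$. These are the usual logit residuals, with perfectly predicted observations receiving residual zero.

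**Algorithm 2.1 (Joint Logit-Based IV Estimator).**

1. For every $S$ with $|S|\le k+1$, compute $\widehat D_S=\sum_i r_{S,i}T_i$. If it is positive, compute $\widehat\beta_S=\sum_i r_{S,i}Y_i/\widehat D_S$.
2. Retain $j$ if $\widehat D_S>0$ for all these $S$ containing $j$ and the corresponding $\widehat\beta_S$ form a bounded set. Let $\widehat K_j$ be the closed convex hull of that set.
3. Report any point $\widehat\beta$ that belongs to $\widehat K_j$ for every retained $j$. If no $j$ is retained, report zero.

Step 3 is always possible. By Helly's theorem, a family of compact convex sets in $\mathbb R^k$ has a common point if every subfamily of at most $k+1$ sets has one. Here the sets indexed by $S$ share the point $\widehat\beta_S$. For $k=1$, the intersection is the interval from $\sup_j\inf_l\widehat\beta_{\{j,l\}}$ to $\inf_j\sup_l\widehat\beta_{\{j,l\}}$, with $j$ ranging over retained indices.

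Running the algorithm with $(\bar Y_i,\bar T_i)$ in place of $(Y_i,T_i)$ defines $D_S$, $\beta_S$, $K_j$, and the *estimand* $\beta$.

**Theorem 2.1.** *Fix the design, the specifications, and the number of outcomes $k$. Over the structures satisfying Assumptions 2.1 and 2.2, the following are equivalent:*

*(a) no set of at most $k+1$ specifications separates;*

*(b) the estimand of Algorithm 2.1 is always jointly causal;*

*(c) some rule is always jointly causal.*

*If (a) fails, then for every $M>0$ there are $k+1$ structures with the same conditional distribution of the data such that each point of $\mathbb R^k$ is at distance at least $M$ from $\mathcal C$ under one of them.*

To see why (a) suffices, note that every non-separating $S$ containing $j^*$ gives
$$\beta_S=\frac{\sum_i|r_{S,i}|\,s_i\,\omega(X_i)\Delta(X_i)}{\sum_i|r_{S,i}|\,s_i\,\omega(X_i)},\qquad s_i=sZ_i+(1-s)(1-Z_i). \tag{2}$$
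Hence $K_{j^*}\subset\mathcal C$. The algorithm finds a point of $K_{j^*}$ without learning $j^*$ or $s$. The converse shows that no other way of combining the specifications can do better. In particular, interpreting a table is harder than interpreting each of its rows.

**Corollary 2.1.** *Suppose that no set of at most two specifications separates but some set of at most $k+1$ does. Then each outcome, and each linear combination of the outcomes, has a rule that is always causal. However, no rule is always jointly causal.*

The weights behind $\beta$ are common to all outcomes but may depend on their distribution. The next result shows that linear weighting without this dependence fails even in the narrower model left open by CHLS.

**Corollary 2.2.** *Let $X_i=(1,W_i)^\top$ with distinct scalars $W_i$. Consider the structures satisfying Assumption 2.1 in which, for some $s\in[0,1]$ and $\psi$, $f$ is linear and $g(x)=\Lambda(x^\top\psi)$.*

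*(i) If the $Z_i$, sorted by $W_i$, change value more than $3^{k+1}$ times, then the estimand of Algorithm 2.1, applied to (1) with $\Phi=\Lambda$, is always jointly causal.*

*(ii) Even for $k=1$, no rule $\sum_ia_i\bar Y_i$ whose coefficients are determined by the design and the distribution of the treatments is always causal.*

**Remark 2.1.** Every value of the threshold occurs. Let the sample consist of pairs, each with one member having $Z_i=1$ and one having $Z_i=0$, and let the $X_i$ be distinct. Give each pair a type in $\{0,1,\dots,J\}$. Let $V_j$ consist of the functions that are constant within every pair whose type is not $j$. Thus specification $j$ distrusts the matches of type $j$. With one pair of each type $1,\dots,J$ and none of type $0$, only the full family separates. So $J-2$ outcomes can be interpreted jointly, and $J-1$ cannot. ∎

**Remark 2.2.** For a less special design, let each of $J\ge k+1$ specifications have a constant and $d$ regressors of its own. Suppose that the regressors have a joint density and that the $Z_i$ are fair coin flips independent of them. By Cover (1965), a given set of $k+1$ specifications separates with probability $\mathbb P(\mathrm{Bin}(n-1,1/2)\le(k+1)d)$. Fix $J$ and let $d/n\to\delta$. Then the probability of (a) tends to one if $k+1<1/(2\delta)$, and to zero if $k+1>1/(2\delta)$. ∎

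**Remark 2.3.** Theorem 2.1 conditions on the design and uses no knowledge of how $Z$ is assigned. Under strict overlap and further restrictions, one can instead balance all specifications approximately and obtain asymptotic guarantees; see Hirshberg and Wager (2021). Without overlap, the obstruction persists in the population. If $Z=1\{v(X)>0\}$ for some $v\in V_S$ with $|S|\le k+1$ and $|v(X)|$ bounded away from zero, the structures in our proof generate the same distribution of $(Y,T,X,Z)$. ∎

## 3. Distributional Logit-Based IV Estimator

In this section, we consider the distributions of a scalar outcome $Y$ with and without treatment. These involve infinitely many outcomes, so we ask how close to a joint interpretation one can come by pooling $m$ specifications at a time.

Following Abadie (2002), consider the outcomes
$$(T-1)1\{Y\le y\}\quad\text{and}\quad T\,1\{Y\le y\},\qquad y\in\mathbb R. \tag{3}$$
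Their complier effect $\Delta(x)$ is the pair of distribution functions of $Y(0)$ and $Y(1)$ among compliers with $X=x$. Hence $\mathcal C$ now consists of the pairs $F=(F_0,F_1)$ that describe one weighted group of compliers. We use the Kolmogorov distance $\max_t\sup_y|F_t(y)-G_t(y)|$.

**Assumption 3.1.** *Assumption 2.2 holds for all outcomes in (3), with the same $j^*$ and $s$.*

This holds, for example, if each $V_j$ is spanned by the dummies of a stratification and the structure depends on $X$ only through one of these stratifications.

**Algorithm 3.1 (Distributional Logit-Based IV Estimator).**

1. For every $S$ with $|S|\le m$ and $\widehat D_S>0$, compute $\widehat\beta_S$ for the outcomes (3). Replace each of its two component functions by its running supremum, truncated to $[0,1]$.
2. Retain $j$ if $\widehat D_S>0$ for all $S\ni j$ with $|S|\le m$. Let $\widehat K_j$ be the pointwise closure of the convex hull of the corresponding pairs.
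3. Report a pair of non-decreasing functions within Kolmogorov distance $4/m$ of every retained $\widehat K_j$.

**Theorem 3.1.** *(i) Step 3 of Algorithm 3.1 is always possible. If Assumptions 2.1 and 3.1 hold and no set of at most $m$ specifications separates, the estimand of the algorithm is within distance $4/m$ of $\mathcal C$.*

*(ii) For every $m\ge1$, there are a design and specifications, no $m$ of which separate, such that every rule is at distance at least $1/(8m+10)$ from $\mathcal C$ under some structure satisfying these assumptions.*

The bound in (i) does not depend on the number of specifications, the support of the outcome, or the strength of the instrument. It rests on an approximate Helly theorem for monotone functions, Lemma E.2.

**Remark 3.1.** General approximate Helly theorems do not give this rate. Adiprasito et al. (2020) obtain $m^{-1/2}$ in Euclidean spaces. For arbitrary convex subsets of the unit ball, Ivanov and Kadets (2026, Theorem 8.1) prove a lower bound that rules out a faster rate in every infinite-dimensional Banach space, and rules out any decay in the supremum norm. Our rate comes from monotonicity. ∎

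## 4. Sampling Theory

In this section, we return to a fixed number $k$ of outcomes and study the estimator $\widehat\beta$. Let $\pi(x)=\mathbb P(Z=1\mid X=x)$.

**Theorem 4.1.** *Suppose that Assumption 2.1 and the regularity conditions in Assumption A.1 hold.*

*(i) Under Assumption 2.2, there are a constant $c$ and random weights $w_i\in[0,c/n]$ summing to one such that*
$$\widehat\beta=\sum_iw_i\Delta(X_i)+O_p(n^{-1/2}).$$

*(ii) If instead $\pi=\Lambda(v^*)$ for some $v^*\in V_{j^*}$ and some $j^*\in\mathcal J$, then*
$$\widehat\beta=\frac{\mathbb E[\pi(X)(1-\pi(X))\omega(X)\Delta(X)]}{\mathbb E[\pi(X)(1-\pi(X))\omega(X)]}+O_p\big(\sqrt{\log n/n}\big).$$

It is thus enough that one specification be correct, either for the outcomes and the treatment or for the instrument. The bound on the weights in (i) means that the table describes a non-vanishing share of the compliers. The limit in (ii) is the one CHLS obtain when their logit model is correct.

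We next show that the number $k+1$ matters even when nothing separates. Define
$$\rho_S=\min\Big\{\|a\|:\ \sigma_ia_i\ge0\text{ for all }i,\ \ \sum_i\sigma_ia_i=2,\ \ \sum_ia_iv(X_i)=0\text{ for all }v\in V_S\Big\} \tag{4}$$
and $\rho_m=\max_{|S|\le m}\rho_S$. With unit error variance, $\rho_S$ is the smallest standard error of a difference of non-negatively weighted means that balances $V_S$.

**Theorem 4.2.** *Fix a design with distinct $X_i$ and $J<\infty$ specifications satisfying condition (a) of Theorem 2.1. Consider the structures satisfying Assumptions 2.1 and 2.2 in which $T(z)=z$ and $Y_i-\bar Y_i\sim N(0,I_k)$. Let $R_k^2$ be the minimax value, over all estimators, of the expected squared Euclidean distance to $\mathcal C$. Then*
$$e^{-1/2}\rho_{k+1}\le R_k\le2\sqrt{k\log(2J)}\,\rho_{k+1}.$$
*Algorithm 2.1 achieves the upper bound when $r_S$ is replaced by the minimizer in (4).*

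For an illustration, take the design of Remark 2.1 with $J=k+1\ge3$. Let there be $L$ pairs of each non-zero type and $L_0\ge1$ pairs of type $0$. Then $\rho_k^2=2/(L+L_0)$ and $\rho_{k+1}^2=2/L_0$. For fixed $k$, the best rate is $(L+L_0)^{-1/2}$ with $k-1$ outcomes but only $L_0^{-1/2}$ with $k$ outcomes.

**Remark 4.1.** We do not derive a limit distribution, but a conservative confidence region is available. Suppose that Assumptions 2.1 and 2.2 hold, $J<\infty$, and $Y(0),Y(1)\in[0,1]^k$. Let
$$H=\sqrt{2\log(2kJ^k/\alpha)}\ \max_{|S|\le k+1}\|r_S\|/\widehat D_S,$$
with $H=\infty$ if some $\widehat D_S\le0$. For $S\ni j^*$, each coordinate of $\sum_ir_{S,i}(Y_i-\beta_ST_i)$ has mean zero, and its summands have ranges of length at most $2|r_{S,i}|$. There are at most $J^k$ such sets. By Hoeffding's inequality, the box $\widehat\beta+[-H,H]^k$ therefore contains a jointly causal vector with probability at least $1-\alpha$, for every $n$. ∎

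**Remark 4.2.** For finite $\mathcal J$, Algorithm 2.1 requires at most $J^{k+1}$ logit regressions and one linear program. We make no claim of efficient computation for infinite families such as (1). ∎

## Appendix A. Regularity Conditions

Throughout, the potential outcomes have finite conditional means. Theorem 4.1 also uses the following conditions. Suprema are handled by outer probability where needed.

**Assumption A.1.** *(i) $Y(0),Y(1)\in[0,1]^k$. (ii) $\omega(x)\ge\omega_0>0$ for all $x$. (iii) The class $\mathcal V=\bigcup_{|S|\le k+1}V_S$ is VC-subgraph. (iv) $\varepsilon_0=\inf_{v\in\mathcal V}\mathbb P(Z\ne1\{v(X)>0\})>0$.*

Condition (iii) holds for finite $\mathcal J$. It also holds for (1) with $\Phi=\Lambda$, because sigmoidal networks of fixed size have finite VC dimension (Karpinski and Macintyre, 1997). Condition (iv) is a population form of non-separation. It holds whenever $\mathbb P(0<\pi(X)<1)>0$, and it can hold when $Z$ is a function of $X$.

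## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1.** Suppose that (a) holds. By Assumption 2.1, $\bar Y_i=\mu_{Z_i}(X_i)$ and $\bar T_i=t_{Z_i}(X_i)$. We have $\mu_1=f+s\omega\Delta$ and $\mu_0=f-(1-s)\omega\Delta$, and similarly for $t_1$ and $t_0$. Hence
$$\bar Y_i=f(X_i)+\sigma_is_i\omega(X_i)\Delta(X_i),\qquad\bar T_i=g(X_i)+\sigma_is_i\omega(X_i). \tag{5}$$

Let $j^*\in S$ and $|S|\le k+1$. By Lemma E.1, $r_S$ is orthogonal to $f$ and $g$, and $\sigma_ir_{S,i}=|r_{S,i}|$. Multiplying (5) by $r_{S,i}$ and summing gives the numerator and the denominator of (2). Since $r_S$ is also orthogonal to the constants,
$$\sum_i|r_{S,i}|s_i=\tfrac12\sum_i|r_{S,i}|. \tag{6}$$
This is positive by (a) and Lemma E.1. Thus $D_S>0$ and $\beta_S\in\mathcal C$. As $\mathcal C$ is compact and convex, $j^*$ is retained and $\beta\in K_{j^*}\subset\mathcal C$. This proves (b), which clearly implies (c).

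Now suppose that (a) fails. Allowing repeated indices and zero terms, there are $v_l\in V_{j_l}$, $l=0,\dots,k$, whose average $\bar v$ satisfies $\sigma_i\bar v(X_i)>0$ for all $i$. Rescale them so that $\sigma_i\bar v(X_i)\ge M/2$. Let $\sigma(x)=1$ if $\bar v(x)>0$ and $\sigma(x)=-1$ otherwise, so that $\sigma(X_i)=\sigma_i$.

Let the unit vectors $u_0,\dots,u_k\in\mathbb R^k$ be the vertices of a regular simplex centered at zero. The map $b\mapsto(u_l^\top b)_{l=0}^k$ is a bijection from $\mathbb R^k$ onto the vectors whose coordinates sum to zero. We can therefore define $y(x)\in\mathbb R^k$ by
$$u_l^\top y(x)=\bar v(x)-v_l(x),\qquad l=0,\dots,k. \tag{7}$$
Define structure $l$ by $T(z)=z$ and
$$f_l(x)=-v_l(x)u_l,\qquad\Delta_l(x)=2\sigma(x)\big(y(x)-f_l(x)\big),\qquad Y(t)=f_l(X)+(t-\tfrac12)\Delta_l(X).$$

Assumption 2.1 holds because the potential values are functions of $X$. Assumption 2.2 holds with $j^*=j_l$, $s=1/2$, $f=f_l$, and $g=1/2$. Under every one of these structures, the data are $T_i=Z_i$ and $Y_i=y(X_i)$.

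By (7), $u_l^\top\Delta_l(X_i)=2\sigma_i\bar v(X_i)\ge M$. So under structure $l$, the set $\mathcal C$ lies in the half-space $\{b:u_l^\top b\ge M\}$. Since $\sum_lu_l=0$, every $b\in\mathbb R^k$ has $u_l^\top b\le0$ for some $l$. This proves the last claim and shows that (c) fails. ∎

**Proof of Corollary 2.1.** Apply Theorem 2.1 to each scalar outcome $c^\top Y$, and then to $Y$. ∎

**Proof of Corollary 2.2.** For (i), let $m=k+1$ and $|S|\le m$. A member of $V_S$ has the form
$$v(w)=\theta_1+\theta_2w+\sum_{l=1}^m\kappa_l\Lambda(b_l+c_lw).$$
Put $e_l=\exp(b_l+c_lw)$. Then $v'(w)\prod_l(1+e_l)^2$ is a polynomial of degree at most two in each $e_l$. It is therefore a linear combination of at most $3^m$ real exponentials in $w$. Such a combination either vanishes identically or has at most $3^m-1$ real zeros. By Rolle's theorem, $v$ is constant or has at most $3^m$ zeros. Hence $S$ does not separate, and Theorem 2.1 applies.

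For (ii), let $\tau_i=1/2+\sigma_i/4$. For $\psi$ near zero, set $s=1/2$ and
$$t_{Z_i}(X_i)=\tau_i,\qquad t_{1-Z_i}(X_i)=2\Lambda(X_i^\top\psi)-\tau_i,\qquad Y(t)=t-\Lambda(X^\top\psi).$$
At $\psi=0$ we have $(t_0,t_1)=(1/4,3/4)$ at each $X_i$, so $0<t_0<t_1<1$ there for small $\psi$. At other values of $x$, take any $0<t_0<t_1<1$ with average $\Lambda(x^\top\psi)$. Generate the potential treatments monotonically with these means.

These structures have $f=0$, $g(x)=\Lambda(x^\top\psi)$, and $\Delta=1$. They share the distribution of the treatments, and hence the coefficients $a_i$. A causal rule must therefore satisfy
$$\sum_ia_i\big(\tau_i-\Lambda(X_i^\top\psi)\big)=1$$
for all $\psi$ near zero, and by analyticity for all $\psi$.

Sending the intercept to $-\infty$ gives $\sum_ia_i\tau_i=1$. Thus $\sum_ia_i\Lambda(X_i^\top\psi)=0$ for all $\psi$. Letting the logistic functions tend to step functions gives $\sum_ia_i1\{W_i>w\}=0$ for every $w$ outside the sample. As the $W_i$ are distinct, $a=0$, which is a contradiction. ∎

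## Appendix C. Proofs for Section 3

**Proof of Theorem 3.1.** For (i), let $S$ consist of at most $m$ retained indices. The sets $\widehat K_j$, $j\in S$, all contain the pair computed from $S$. Lemma E.2 therefore shows that Step 3 is possible. The same argument applies to the estimand.

For $S\ni j^*$ with $|S|\le m$, the proof of Theorem 2.1 gives $D_S>0$ and shows that (2) holds, with the same weights for all outcomes in (3). Thus $\beta_S\in\mathcal C$. In particular, $\beta_S$ is a pair of distribution functions, and the adjustment in Step 1 leaves it unchanged. The set $\mathcal C$ is the convex hull of finitely many pairs, so it is pointwise closed. Hence $j^*$ is retained and $K_{j^*}\subset\mathcal C$, which proves (i).

For (ii), use the design of Remark 2.1 with $J=m+1$, one pair of each type $1,\dots,J$, and none of type $0$. Define structure $j$ by $T(z)=z$ and the following outcomes:

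- both members of a pair of type $a\ne j$ have $Y(0)=Y(1)=a$;
- the member of pair $j$ with instrument value $z$ has $Y(z)=j$ and $Y(1-z)=j+1/2$.

Assumptions 2.1 and 3.1 hold with $j^*=j$. Under every structure, each observed outcome equals the type of its pair. A rule therefore reports the same $(F_0,F_1)$ under all of them. Suppose that this pair is within $\varepsilon$ of $\mathcal C$ under each.

Let $A_j$ and $B_j$ be the increments of $(F_0+F_1)/2$ over $(j-1/4,j+1/4]$ and $(j+1/4,j+3/4]$. Under structure $j$, for every $G\in\mathcal C$, the distribution $(G_0+G_1)/2$ puts equal masses on $j$ and $j+1/2$. Under any other structure, it puts no mass on $j+1/2$. Consequently $A_j-B_j\le4\varepsilon$ and $B_j\le2\varepsilon$, so $A_j+B_j\le8\varepsilon$.

These intervals partition $(3/4,m+7/4]$, which contains all potential outcomes. Summing over $j$ gives $1-2\varepsilon\le8(m+1)\varepsilon$, that is, $\varepsilon\ge1/(8m+10)$. ∎

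## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1.** Let $\mathcal H\subset[0,1]^n$ be the closure of $\{(\Lambda(v(X_i)))_{i\le n}:v\in\mathcal V\}$. Below, $S$ ranges over the sets with $j^*\in S$ and $|S|\le k+1$.

For (i), the uniform law of large numbers for VC classes shows that, with probability approaching one, every $v\in\mathcal V$ misclassifies at least $n\varepsilon_0/2$ observations. Each misclassified observation has $|Z_i-\Lambda(v(X_i))|\ge1/2$. Hence $\sum_i|Z_i-h_i|\ge n\varepsilon_0/4$ for all $h\in\mathcal H$. By (6), $D_S\ge n\varepsilon_0\omega_0/8$. The weights in (2) are then at most $c/n$, where $c=8/(\varepsilon_0\omega_0)$. Every point of $K_{j^*}$ inherits a representation with this bound.

Let $\xi_i$ be $T_i-\bar T_i$ or a fixed coordinate of $Y_i-\bar Y_i$. Given the design, the $\xi_i$ are independent, centered, and bounded by one. The class $\Lambda\circ\mathcal V$ is VC-subgraph and bounded. The VC covering bound and Dudley's inequality (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8) give
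$$\sup_{h\in\mathcal H}\Big|\sum_i(Z_i-h_i)\xi_i\Big|=O_p(\sqrt n).$$
Thus $\inf_S\widehat D_S\ge n/(2c)$ with probability approaching one. Since $\beta_S\in[-1,1]^k$, it follows that
$$\widehat\beta_S-\beta_S=\frac{\sum_ir_{S,i}\{Y_i-\bar Y_i-\beta_S(T_i-\bar T_i)\}}{\widehat D_S}=O_p(n^{-1/2})$$
uniformly in $S$. So $j^*$ is retained with probability approaching one, and $\widehat\beta\in\widehat K_{j^*}$ is within $O_p(n^{-1/2})$ of $K_{j^*}$. On the exceptional event, take equal weights.

For (ii), condition on the $X_i$. Write $\pi_i=\pi(X_i)$ and $\ell(h,z)=h^z(1-h)^{1-z}$. Apply Sauer's lemma to the points $(X_i,l/n^2)$, $0\le l\le n^2$. It gives a set $\mathcal N\subset[0,1]^n$, of size polynomial in $n$, that approximates every $h\in\mathcal H$ to within $n^{-2}$ in each coordinate.

For $a,b\in[0,1]$, we have $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-(a-b)^2/2$. For $h^\circ\in\mathcal N$, Markov's inequality applied to the square root of the product below therefore yields
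$$\mathbb P\Big(\prod_i\frac{\ell(h_i^\circ,Z_i)+n^{-2}}{\ell(\pi_i,Z_i)}\ge1\Big)\le\prod_i\Big(1-\frac{(h_i^\circ-\pi_i)^2}{2}+\frac2n\Big)\le\exp\Big(2-\frac12\sum_i(h_i^\circ-\pi_i)^2\Big).$$
Each $h_S$ has likelihood at least that of $\pi$, so its approximant satisfies the event on the left. A union bound over $\mathcal N$ gives $\sup_S\sum_i(h_{S,i}-\pi_i)^2=O_p(\log n)$.

By the Cauchy–Schwarz inequality, uniformly in $S$,
$$\frac1n\sum_ir_{S,i}Y_i=\frac1n\sum_i(Z_i-\pi_i)Y_i+O_p\big(\sqrt{\log n/n}\big).$$
The average on the right equals $\mathbb E[\pi(X)(1-\pi(X))\omega(X)\Delta(X)]+O_p(n^{-1/2})$. The same argument applies to $T$, with the positive limit $\mathbb E[\pi(X)(1-\pi(X))\omega(X)]$. Hence $j^*$ is retained with probability approaching one, and the whole set $\widehat K_{j^*}$ converges to the stated ratio at the stated rate. ∎

**Proof of Theorem 4.2.** By Lemma E.1, problem (4) is feasible whenever $|S|\le k+1$. Let $a_S$ be its solution.

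For the upper bound, note that $\sum_ia_{S,i}Z_i=1$. Thus every $j$ is retained and $\widehat\beta_S=\sum_ia_{S,i}Y_i$. For $S\ni j^*$, (5) shows that this vector has mean in $\mathcal C$, and its error is $N(0,\rho_S^2I_k)$. The squared distance from $\widehat\beta$ to $\mathcal C$ is therefore at most $\rho_{k+1}^2$ times the maximum of at most $J^k$ variables with the $\chi^2_k$ distribution. Since $\mathbb E\exp(\chi_k^2/4)=2^{k/2}$, Jensen's inequality bounds the expected maximum by $4\log(J^k2^{k/2})\le4k\log(2J)$.

For the lower bound, choose $S$ with $|S|\le k+1$ and $\rho_S=\rho:=\rho_{k+1}$, and write $a=a_S$. The Karush–Kuhn–Tucker conditions for minimizing $\|a\|^2/2$ give $\lambda\in\mathbb R$, $v\in V_S$, and $\nu_i\ge0$ such that
$$a_i=\lambda\sigma_i-v(X_i)+\sigma_i\nu_i,\qquad\nu_ia_i=0.$$
Multiplying by $a_i$ and summing gives $\rho^2=2\lambda$. Put $q=a/\rho$ and $\bar v=v/\rho$. Then
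$$\|q\|=1\qquad\text{and}\qquad\sigma_i(\bar v(X_i)+q_i)\ge\rho/2\quad\text{for all }i.$$

Write $\bar v$ as the average of $v_l\in V_{j_l}$, $l=0,\dots,k$. Define $u_l$, $y$, and $f_l$ as in the proof of Theorem 2.1. Because the $X_i$ are distinct, we may set
$$\Delta_l(X_i)=2\sigma_i\big(y(X_i)+q_iu_l-f_l(X_i)\big),$$
with $\Delta_l=0$ elsewhere. Let structure $l$ have $T(z)=z$, and let $Y(t)$ equal $f_l(X)+(t-1/2)\Delta_l(X)$ plus independent $N(0,I_k)$ noise. Then $\bar Y_i=y(X_i)+q_iu_l$ and $u_l^\top\Delta_l(X_i)\ge\rho$.

Let $P_l$ be the law of the data under structure $l$. Let $P$ be the Gaussian law with means $y(X_i)$ and the same covariance. For any estimator $\widetilde\beta$, the quantity $L_l=(\rho-u_l^\top\widetilde\beta)_+$ is at most its distance to $\mathcal C$ under structure $l$. Since $\sum_lL_l\ge(k+1)\rho$, some $l$ has $\mathbb E_PL_l\ge\rho$. By the Cauchy–Schwarz inequality,
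$$\rho^2\le\mathbb E_{P_l}[L_l^2]\;\mathbb E_{P_l}[(dP/dP_l)^2]=\mathbb E_{P_l}[L_l^2]\exp(\|q\|^2)=e\,\mathbb E_{P_l}[L_l^2].$$
This proves the lower bound. ∎

## Appendix E. Auxiliary Lemmas

The first lemma records standard properties of logit residuals, allowing for fitted values of zero and one.

**Lemma E.1.** *We have $\sigma_ir_{S,i}\ge0$ for all $i$, and $\sum_ir_{S,i}v(X_i)=0$ for all $v\in V_S$. Moreover, $r_S=0$ if and only if $S$ separates.*

**Proof.** The likelihood is continuous on a compact set, so it has a maximizer $h$. Its value there is at least $2^{-n}$. The sign property follows from $h\in[0,1]^n$.

For $v\in V_S$ and $t\in\mathbb R$, consider the continuous map
$$h_i\mapsto\frac{h_ie^{tv(X_i)}}{h_ie^{tv(X_i)}+1-h_i},\qquad i\le n.$$
It preserves the set of logit fits, and hence its closure. The derivative of the log-likelihood at $t=0$ must therefore vanish. This derivative is $\sum_i(Z_i-h_i)v(X_i)$.

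If $v$ separates, this identity reads $\sum_i|r_{S,i}||v(X_i)|=0$, so $r_S=0$. Conversely, if $r_S=0$, then some $v\in V_S$ has $|Z_i-\Lambda(v(X_i))|<1/2$ for all $i$, and this $v$ separates. ∎

**Lemma E.2.** *Let $\Omega$ be the set of pairs of non-decreasing functions from $\mathbb R$ to $[0,1]$. Let $(K_j)$ be a family of convex, pointwise closed subsets of $\Omega$. Suppose that every subfamily of at most $m$ sets has a common point. Then some $F\in\Omega$ is within Kolmogorov distance $4/m$ of every $K_j$.*

**Proof.** We seek $F\in\Omega$ and $G^j\in K_j$ such that $|F_t(y)-G^j_t(y)|\le4/m$ for all $j$, $t$, and $y$. These are closed conditions on $\Omega\times\prod_jK_j$, which is compact in the pointwise topology. It thus suffices to treat finitely many $j$ and finitely many points $y_1<\dots<y_N$.

Encode $F$ by the sequence
$$\varphi(F)=\big(F_0(y_1),\dots,F_0(y_N),\ F_1(y_N),\dots,F_1(y_1),\ -F_0(y_1),\dots,-F_0(y_N),\ -F_1(y_N),\dots,-F_1(y_1)\big).$$
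Inserting $0,1,0,-1,0$ before, between, and after the four blocks shows that its total variation is at most $4$. The Kolmogorov distance between $F$ and $G$ on the grid is the largest coordinate of $\varphi(G)-\varphi(F)$. Regard $\varphi(F)$ as a step function on $[0,4N)$, and regard probability vectors of length $4N$ as step densities on that interval.

Let $\varepsilon$ be the minimum, over $F$ and the $G^j$, of the largest grid distance between $F$ and a $G^j$. Apply the minimax theorem for bilinear functions on finite-dimensional compact convex sets, with the maximizer choosing a distribution over indices $j$ and coordinates. It gives weights $\lambda_j\ge0$ summing to one and step densities $\nu_j$ such that
$$\sum_j\lambda_jc_j-\int\varphi(F)\,\nu\ \ge\ \varepsilon\qquad\text{for all }F\in\Omega, \tag{8}$$
where $c_j=\min_{G\in K_j}\int\varphi(G)\,\nu_j$ and $\nu=\sum_j\lambda_j\nu_j$.

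Partition $[0,4N)$ into consecutive intervals $I_1,\dots,I_m$, each of $\nu$-mass $1/m$. Consider the polytope
$$\Big\{\lambda'\ge0:\ \sum_j\lambda_j'\int_{I_a}\nu_j=\frac1m\quad\text{for }a=1,\dots,m\Big\}.$$
It contains $\lambda$ and lies in the unit simplex. The linear function $\sum_j\lambda'_jc_j$ attains its maximum over this polytope at a vertex $\lambda'$. Since there are $m$ equality constraints, $\lambda'$ has at most $m$ non-zero entries.

Let $F$ be a common point of the corresponding sets $K_j$, and put $\nu'=\sum_j\lambda_j'\nu_j$. Both $\nu$ and $\nu'$ give mass $1/m$ to each $I_a$. Therefore
$$\sum_j\lambda_jc_j\le\sum_j\lambda'_jc_j\le\int\varphi(F)\,\nu'\le\int\varphi(F)\,\nu+\frac1m\sum_{a=1}^m\Big(\sup_{I_a}\varphi(F)-\inf_{I_a}\varphi(F)\Big)\le\int\varphi(F)\,\nu+\frac4m.$$
Comparing with (8) gives $\varepsilon\le4/m$. ∎
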